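# Exact Convexity Criterion for Injection Region of Meshed Gas System with Fixed Flow Directions and Compressor-Free Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract—** Inner polytope estimates of gas loadability rely on a convex injection region, which is known for a class of trees with identical pressure ranges. This paper characterizes convexity for an individual network, at its given pipe constants, compression limits and pressure limits. The topology is arbitrary, provided that the flow directions are fixed and acyclic, the compressors are ideal and lie on no cycle, and the pressure ranges share an interior point. The region is convex if and only if two conditions hold: a sign condition on the linearization of each block of pipes, and a monotonicity condition that linear programs can check. Explicit inequalities certify the first condition, even on complete graphs of any size. For networks without compressors and with identical pressure ranges, we also find all topologies that are convex for at least one choice of pipe constants. If all pipes of such a network are reversible, the region is convex exactly for stars and for complete graphs with product-form constants.

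**Index Terms—** Natural gas system, injection region, convexity, meshed network, linearized flow

## I. INTRODUCTION

Gas-fired generation ties the operation of power grids to what pipelines can deliver. Gas operators therefore need simple descriptions of the load profiles that they can serve. Wu, Nie, Turitsyn and Blumsack [1] build such descriptions as polytopes spanned by feasible profiles. Convexity is what makes every point of these polytopes feasible. Their main theorem proves convexity of the injection region when the network is a tree with no splitting node upstream of a merging node, the flow directions are fixed, and all pressure ranges are identical. They name cyclic networks as a future direction.

Several other works study the shape of gas feasibility sets. Gugat, Schultz and Schuster [2] gave sufficient conditions for star-shapedness and, under stronger hypotheses, for convexity. Schuster et al. [3, Lemma 5] proved convexity for trees fed by one entry whose fixed pressure is admissible at every node. Schewe, Schmidt and Thürauf [4] examined convexity and related properties of nominations and bookings. Misra et al. [5] proved star-shapedness on every connected network with a commonly admissible pressure. We know of no published criterion that is both necessary and sufficient for convexity on a given meshed network.

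In this paper we give such a criterion. It involves the pipe constants, and it must, because one graph can have a convex region for some constants and a nonconvex region for others. The contributions are as follows.

1) Theorem 1 characterizes convexity at given data. It assumes fixed acyclic flow directions, ideal compressors off the cycles, and pressure ranges with a common interior point. It contains the convexity results of [1].
2) Theorem 2 gives explicit tests on the pipe constants. Without compressors and with identical ranges, it identifies the topologies that can be convex. Every other topology is nonconvex for *every* choice of constants.
3) Theorem 3 removes the fixed directions. It lists all convex networks of reversible pipes without compressors and with identical ranges.

Signs of currents in linear networks are a classical subject [7], [8], and our tests draw on it. The main new step is Lemma 5, which shows that convexity forces these signs.

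Section II states the model, and Section III splits it into blocks. Section IV presents the criterion. Section V gives the explicit results, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

## II. NATURAL GAS SYSTEM MODEL

We use the steady state model of [1] on a connected directed graph $\mathcal G(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. A *source* has no incoming branch and a *sink* has no outgoing branch. A node is *merging* if it has several incoming branches, and *splitting* if it has several outgoing ones. Paths and cycles ignore directions unless they are called directed.

### A. Pipes and Mass Conservation

Let $P_i$ be the squared pressure at node $i$, called pressure for short. A pipe $e=(i,j)$ with Weymouth constant $\lambda_e>0$ has *conductance* $g_e=\sqrt{\lambda_e}$ and carries the flow

$$\psi_e=g_e\sqrt{d_e},\qquad d_e=P_i-P_j\ge0. \tag{1}$$

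It is *idle* if $d_e=0$. Parallel pipes are merged by adding their conductances. We write $g_{ij}=g_{ji}$, with value zero if there is no pipe. With the incidence matrix $\mathbf C$, the node injections are

$$\phi=\mathbf C^T\psi. \tag{2}$$

### B. Compressors and Pressure Limits

An ideal compressor $e=(i,j)$ with maximal ratio $K_e\ge1$ satisfies

$$P_i\le P_j\le K_eP_i,\qquad \psi_e\ge0. \tag{3}$$

Every node has its own limits

$$0<\underline P_i\le P_i\le\overline P_i. \tag{4}$$

The *injection region* is

$$\mathcal J=\{\phi\in\mathbb R^n\mid (1)\text{–}(4)\text{ have a solution}\}. \tag{5}$$

As in [1], every node injection is a coordinate of $\mathcal J$. We make three standing assumptions.

- The graph has no directed cycle.
- No compressor lies on a cycle.
- The ranges overlap: $\max_i\underline P_i<\min_i\overline P_i$.

## III. BLOCKS AND THEIR LINEARIZATION

### A. Network Splitting

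A *block* is a maximal connected subgraph without a cut node. Every compressor is a block by itself. The other blocks are *pipe blocks*.

For a node $v$ of a block $B$, let $\phi^B_v$ be the total injection at the nodes that stay connected to $v$ when the branches of $B$ are deleted. The map $\phi\mapsto(\phi^B)_B$ is a linear bijection from balanced injections to tuples of balanced block injections. It splits (2) into one equation per block.

A *profile* is a vector $d\ge0$ of pipe drops that comes from node pressures. Its parts in different blocks can be chosen independently. It is *strict* if no pipe is idle, and *feasible* if some pressures with these drops satisfy (3) and (4). Let $\mathcal S$ be the set of feasible profiles. The *block drop* $D_B(d)$ is the largest pressure difference within the pipe block $B$.

For a node $a$, let $\beta_a$ be the pressure vector with $\beta_a(a)=\overline P_a$ and pipe drops $d$. It uses ratio $K_e$ on compressors pointing away from $a$, and ratio one on compressors pointing toward $a$. The next lemma adapts the pairwise inequalities of [6] to compressors.

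**Lemma 1.** *A profile is feasible if and only if*

$$\beta_a(b)\ge\underline P_b\qquad\text{for all }a,b\in\mathcal V. \tag{6}$$

*Proof of Lemma 1:* Walking away from $a$ shows that feasible pressures satisfy $P\le\beta_a$. Conversely, under (6) every $\beta_a$ is positive and satisfies (3). Their pointwise minimum has drops $d$ and satisfies (3) and (4). ∎

Inequality (6) is strict at $d=0$. After normalization it reads

$$\sum_B c_B\,(P_{x_B}-P_{y_B})\le1,\qquad c_B>0. \tag{7}$$

The sum runs over the pipe blocks met on the way from $a$ to $b$, and $B$ is entered at $x_B$ and left at $y_B\ne x_B$. Hence $\mathcal S$ is a polytope that contains all small profiles.

### B. Linearized Blocks

Give each non-idle pipe the weight $w_e=g_e/(2\sqrt{d_e})$, which is the derivative of (1). For nodes $x\ne y$ of a pipe block $B$, define $h=h^{x,y}$ on $B$ by

$$h_x=1,\quad h_y=0,\quad \sum_{j\in B}w_{ij}(h_i-h_j)=0\quad(i\ne x,y). \tag{8}$$

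The last equation says that $h$ is *harmonic* at $i$. The weight $w_{xy}$ does not occur in (8). So $h^{x,y}$ is defined, and continuous in $d$, whenever all other pipes of $B$ are non-idle. It does not change when $d$ is scaled.

We use two standard facts on resistor networks. Since $B$ has no cut node, the maximum principle gives $0<h_i<1$ for $i\ne x,y$. At a strict profile, symmetry of the Laplacian gives the reciprocity law

$$\operatorname{sign}(h^{x,y}_i-h^{x,y}_j)=\operatorname{sign}(h^{i,j}_x-h^{i,j}_y). \tag{9}$$

## IV. CONVEXITY OF GAS INJECTION REGION

### A. Regular Blocks

A *main line* of a block is a directed path through all its nodes. If it exists, we number the nodes $1,\dots,m$ along it. Nodes $1$ and $m$ are the *terminals*, and the pipes off the main line are *chords*.

A pipe block is *regular* if it has a main line and the following two properties. First, at every strict profile,

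$$h=h^{1,m}\quad\text{satisfies}\quad h_1\ge h_2\ge\dots\ge h_m. \tag{10}$$

Second, for every $k<m$ and every profile in which only the pipe $(k,k+1)$ is idle,

$$h=h^{k,k+1}\quad\text{satisfies}\quad h_k\ge\dots\ge h_1\ge h_m\ge\dots\ge h_{k+1}. \tag{11}$$

Property (10) says that sending slightly more gas through the block reduces the flow on no pipe, to first order. Property (11) says that a linearized current which bypasses the idle pipe moves upstream, crosses on one chord, and moves upstream again. A single pipe is regular.

### B. The Criterion

The criterion consists of two conditions.

1) Every pipe block is regular.
2) If a profile $d$ is feasible, then so is every profile $d'$ with $D_B(d')\le D_B(d)$ for all pipe blocks $B$.

Condition 1 involves neither the compressors nor the pressure limits. Condition 2 does not involve the conductances.

**Theorem 1.** *Consider a network with given parameters under the standing assumptions. Its injection region $\mathcal J$ is convex if and only if Conditions 1 and 2 hold.*

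The proof is in Appendix A. Two lemmas make Condition 2 concrete. Call (7) *forward* if it enters every block at its first node and leaves at its last node.

**Lemma 2.** *Suppose that every pipe block has a main line. Condition 2 holds if and only if every inequality (7) that defines a facet of $\mathcal S$ is forward.*

*Proof of Lemma 2:* Forward inequalities read $\sum c_BD_B\le1$, which gives one direction.

Conversely, take a relative interior point of a facet (7). It is strict, since otherwise the facet would lie in a hyperplane $d_e=0$. By Condition 2, a small change within $B$ that does not increase $D_B$ cannot increase $P_{x_B}-P_{y_B}$. Moving a nonterminal node shows that $x_B$ and $y_B$ are terminals. Shrinking the drops shows that $x_B$ is the first node. ∎

Condition 2 can thus be checked by at most $n^2$ linear redundancy tests.

Call a network an *hourglass* if it has three properties.

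- Every block has a main line.
- A node shared by several blocks is a terminal of each.
- The tree $\mathcal T$, which replaces each block by an arc from its first to its last node, has no splitting node upstream of a merging node.

**Lemma 3.** *Let the pressure ranges be identical. Every hourglass satisfies Condition 2. Conversely, if there are no compressors, all blocks have main lines, and Condition 2 holds, then the network is an hourglass.*

*Proof of Lemma 3:* Follow a directed path from a source of $\mathcal T$ to the first node $o$ that splits or is a sink. No node upstream of $o$ splits, and no node downstream merges. So $\mathcal T$ consists of an in-tree and an out-tree rooted at $o$.

Let $P$ be feasible pressures for $d$. Set $P'_o=P_o$ and move away from $o$, using the drops $d'$ on pipe blocks. On a downstream compressor $(i,j)$ put $P'_j=\max(P'_i,P_j)$. On an upstream one put $P'_i=\min(P'_j,P_i)$. By induction, $P\le P'\le\overline P$ at downstream terminals, $\underline P\le P'\le P$ at upstream terminals, and (3) holds. All other pressures lie between terminal pressures.

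For the converse, any source $a$ and any sink $b$ are the unique highest and lowest nodes of some strict profile. Their inequality therefore defines a facet, and is forward by Lemma 2.

Suppose that a branch outside $B$ leaves a nonterminal node $v$ of $B$. Continue it to a sink $b$, and go back from the first node of $B$ to a source $a$. The inequality for $(a,b)$ leaves $B$ at $v$, a contradiction. Entering branches are treated symmetrically. Finally, a splitting node upstream of a merging node would give a source–sink path in $\mathcal T$ with a backward arc. ∎

**Corollary 1.** *An hourglass with regular pipe blocks and identical pressure ranges has a convex injection region.*

When all blocks are single branches, this is the main theorem of [1], with any number of compressors.

**Corollary 2.** *Under Conditions 1 and 2, impose any convex constraints on the injections and project onto the load nodes. The resulting loadability region is convex.*

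This holds because intersections and projections preserve convexity. The inner polytopes of [1] are therefore valid certificates on all these networks.

## V. EXPLICIT FORMS OF THE CRITERION

### A. Tests for Regular Blocks

A block with a main line is *closed under crossing* if, for all $a<b<c<d$, the presence of the pipes $(a,c)$ and $(b,d)$ implies that of $(a,d)$. Ordered graphs with this property are known as terrain-like graphs [9].

**Theorem 2.** *Let $B$ be a pipe block with a main line on $m$ nodes.*

1) *$B$ is regular if*

$$g_{ac}\,g_{bd}\le\min\{g_{ab}\,g_{cd},\ g_{ad}\,g_{bc}\}\qquad\text{for all }a<b<c<d. \tag{12}$$

*For $m\le4$ this condition is also necessary.*

2) *If $B$ is regular, then it is closed under crossing.*

3) *Let $B$ be closed under crossing, with $q\ge1$ chords whose conductances lie in $[g_-,g_+]$, where $g_->0$. Then $B$ is regular if*

$$g_{k,k+1}\ge m\,q^2g_+^2/g_-\qquad\text{for all }k<m. \tag{13}$$

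The proof is in Appendix B. Together with Theorem 1 and Lemma 3, parts 2 and 3 give the following.

**Corollary 3.** *Consider a network without compressors and with identical pressure ranges. There exist conductances that make $\mathcal J$ convex if and only if the network is an hourglass whose blocks are closed under crossing. In that case a nonempty open set of conductances does so.*

In this setting, no sufficient condition for convexity can cover more topologies.

### B. Reversible Pipes

Now allow both flow directions, replacing (1) by $\psi_e=g_e\operatorname{sign}(d_e)\sqrt{|d_e|}$.

**Theorem 3.** *Consider a connected network of reversible pipes, with parallel pipes merged, without compressors and with identical pressure ranges of positive length. Its injection region is convex if and only if the graph is a star, or it is complete and $g_{ij}=\alpha_i\alpha_j$ for some positive numbers $\alpha_i$.*

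The proof is in Appendix C.

## VI. EXAMPLES

All examples use one common range $[\underline P,\overline P]$ of length $\Delta$.

### A. Two Overlapping Loops

Take the main line $1\to2\to3\to4$ with unit conductances. Add chords with $g_{13}=g_{24}=\gamma>0$ and $g_{14}=\gamma'\ge0$. By Theorems 1 and 2, $\mathcal J$ is convex exactly when

$$\gamma^2\le\min\{1,\gamma'\}.$$

Without the pipe $(1,4)$ the region is never convex. With it, both outcomes occur.

### B. Dense Networks

Join all pairs $a<b$ of $m$ nodes, with $g_{ab}=1/(b-a)$. The identity

$$(c-a)(d-b)=(b-a)(d-c)+(d-a)(c-b)$$

makes (12) strict. The region is thus convex for every $m$, and stays convex under small changes of the conductances.

### C. A Compressor That Restores Convexity

Take the pipes $(1,2)$, $(3,2)$, $(4,5)$ and a compressor $(3,4)$. The splitting node 3 is upstream of the merging node 2, so [1] does not apply.

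If $K\underline P\ge\overline P$, then setting $P_2=\underline P$ and $P_4=\overline P$ shows that $\mathcal S=[0,\Delta]^3$. Otherwise $(\Delta,\Delta,\Delta)$ is feasible and $(\Delta,0,\Delta)$ is not. Hence $\mathcal J$ is convex exactly when $K\ge\overline P/\underline P$.

## VII. CONCLUSION

Under the standing assumptions, convexity of the injection region reduces exactly to a sign condition on each pipe block and a linear condition on the feasible drops. This extends inner polytope screening to meshed networks of unbounded treewidth, and shows when convexity of the injection region must fail.

Three limits remain. Regularity ranges over all profiles of a block, and (12) is proved equivalent to it only for blocks with at most four nodes. The necessity statements concern the full injection region, so a slice or projection may be convex when $\mathcal J$ is not. Compressors on cycles and ranges without a common interior point are not treated.

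## APPENDIX A
## PROOF OF THE CONVEXITY CRITERION

On a connected pipe network, let $\Phi(P)$ be the injection produced by the reversible law of Section V-B. It is the gradient of $\frac23\sum g_e|d_e|^{3/2}$, which is strictly convex and superlinear modulo constants. Hence $\Phi$ is a homeomorphism from pressures modulo constants onto balanced injections (cf. [10]).

We also need a known comparison principle (cf. [11]). Let $\mathbf e_i$ denote a unit vector.

**(CP)** *If $\Phi(P')-\Phi(P)=\tau(\mathbf e_i-\mathbf e_j)$ with $\tau>0$, then $P'-P$ is nonconstant, largest at $i$ and smallest at $j$.*

Indeed, the flow out of the set where $P'-P$ is largest has strictly increased, so this set contains $i$. The minimum is treated likewise.

### A. Sufficiency

For a pipe block $B$, let $\mathcal K_B$ be the set of block injections produced by its profiles. Let $F_B(\phi^B)$ be the corresponding block drop.

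**Lemma 4.** *If $B$ is regular, then $\mathcal K_B$ is convex and $F_B$ is convex on it.*

*Proof of Lemma 4:* The case $m=2$ is clear, so let $m\ge3$. Let profiles $d,d'$ produce $\phi,\phi'$. For a node vector $h$, define the currents $z_e=w_e(\mathbf Ch)_e$ with the weights of $d$. On every pipe that is not idle in $d$,

$$(\mathbf Ch)_e\,\psi'_e=2z_e\sqrt{d_ed'_e}. \tag{14}$$

Suppose that only $f=(k,k+1)$ is idle in $d$, and take $h=h^{k,k+1}$. Then

$$h^T\phi'=\psi'_f+2\sum_{e\ne f}z_e\sqrt{d_ed'_e}.$$

The currents on $B-f$ form a nonnegative combination of paths from $k$ to $k+1$ along which $h$ decreases. By (11), such a path goes backward from $k$ to some $a\le k$, forward along one chord $c=(a,b)$, and backward from $b$ to $k+1$. Summing over its backward pipes gives $\sum d_e=d_c$ and $\sum d'_e\le d'_c$. The Cauchy–Schwarz inequality yields

$$\sqrt{d_cd'_c}-\sum\sqrt{d_ed'_e}\ge0,$$

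with equality for $d'=d$. So $h^T\phi'\ge0=h^T\phi$ for all $\phi'\in\mathcal K_B$.

Since $\Phi$ is a homeomorphism, $\mathcal K_B$ is closed, has nonempty interior, and the points $\phi$ just treated are dense in its boundary. Taking limits gives a supporting hyperplane at every boundary point. Join any point outside $\mathcal K_B$ to an interior point. The hyperplane at a boundary point of this segment separates the outside point from $\mathcal K_B$. Thus $\mathcal K_B$ is convex.

Now let $d$ be strict and $h=h^{1,m}$. By (10), $z\ge0$. It is a flow from $1$ to $m$ of some value $I>0$. By (14),

$$h^T\phi'\le\sum_e z_e(d_e+d'_e)=I\,\big(F_B(\phi)+F_B(\phi')\big),$$

with equality at $\phi'=\phi$. So the continuous function $F_B$ has a touching affine minorant at every interior point, and is convex. ∎

Assume Conditions 1 and 2. Each $D_B$ is then linear, so $\mathcal D=\{(D_B(d))_B\mid d\in\mathcal S\}$ is convex. By Condition 2, $\mathcal D$ is downward closed in the nonnegative orthant, and a profile is feasible exactly when its block drops belong to $\mathcal D$. Hence a balanced $\phi$ lies in $\mathcal J$ if and only if all compressor flows are nonnegative and

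$$\phi^B\in\mathcal K_B\ \text{ for all pipe blocks }B,\qquad \big(F_B(\phi^B)\big)_B\in\mathcal D.$$

By Lemma 4, these constraints define a convex set.

### B. Short-Circuiting a Pipe

Assume from now on that $\mathcal J$ is convex. Contract all compressors, which leaves the pipe blocks unchanged. If no pipe remains, there is nothing to prove. Otherwise, view $\mathcal S$ as a full-dimensional polytope of pressures modulo constants on the contracted network.

In block coordinates, $\mathcal J$ is the product of $\mathcal J_0=\Phi(\mathcal S)$ with the orthant of compressor flows. So $\mathcal J_0$ is a convex body, and its boundary is the image of the boundary of $\mathcal S$.

Call a pipe *covering* if no other directed path joins its ends. Every other pipe is parallel to a directed path of at least two covering pipes in the same block. Contracting a covering pipe creates no directed cycle, so some profile has this pipe as its only idle pipe. The facets of $\mathcal S$ are therefore of two kinds:

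- $\mathcal S_f=\{d\in\mathcal S\mid d_f=0\}$, one for each covering pipe $f$;
- facets defined by inequalities (7).

**Lemma 5.** *Let $f=(i,j)$ be covering and not idle at $\phi\in\mathcal J_0$. If $\phi$ maximizes $\nu^T\phi$ over $\mathcal J_0$, then $\nu_i\ge\nu_j$.*

*Proof of Lemma 5:* Put $\mathbf b=\mathbf e_i-\mathbf e_j$. Let $\pi$ merge the injections at $i$ and $j$, so that its kernel is spanned by $\mathbf b$. We claim that

$$\pi(\mathcal J_0)=A:=\pi\Phi(\mathcal S_f). \tag{15}$$

Granting this, $\phi-\tau\mathbf b\in\Phi(\mathcal S_f)$ for some $\tau$. By (CP), $\tau>0$. Maximality then gives $\nu^T\mathbf b\ge0$.

Claim (15) is trivial for two nodes, so assume there are more. On the hyperplane $P_i=P_j$, the map $\pi\Phi$ is the injection map of the network with $f$ contracted. It is thus a homeomorphism. So $A$ is a compact subset of $\pi(\mathcal J_0)$ with nonempty interior, and $\partial A$ is the image of the relative boundary of $\mathcal S_f$.

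The interior of $\pi(\mathcal J_0)$ is connected and dense in $\pi(\mathcal J_0)$. It therefore suffices to show that $\partial A$ misses this interior. By density, we need only consider points $P$ that lie on $\mathcal S_f$ and on exactly one other facet $\mathcal S'$.

Suppose that $\pi\Phi(P)$ is interior to $\pi(\mathcal J_0)$. By convexity, $\Phi(P)+\tau_0\mathbf b$ is interior to $\mathcal J_0$ for some $\tau_0$. Its profile is strict, so $\tau_0>0$ by (CP).

*Case 1: $\mathcal S'=\mathcal S_e$, where $e$ ends at $i$ or starts at $j$.* By (CP), adding $\tau_0\mathbf b$ does not increase the drop on $e$. This drop was zero, which contradicts strictness.

*Case 2: any other facet $\mathcal S'$.* No two idle covering pipes are in series at $P$. So the only idle pipes are $f$ and, if $\mathcal S'=\mathcal S_e$, the pipe $e$.

Take $Q$ in the relative interior of $\mathcal S'$, and let $P^\sigma=(1-\sigma)P+\sigma Q$. Along this segment, $e$ stays idle if present, and $f$ carries the flow $\tau=g_f\sqrt{\sigma(Q_i-Q_j)}$. All other flows change by $O(\sigma)$. Thus

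$$\Phi(P^\sigma)=\Phi(P)+\tau\mathbf b+O(\tau^2).$$

By convexity there is $c>0$ such that $\mathcal J_0$ contains the ball of radius $c\tau$ around $\Phi(P)+\tau\mathbf b$, for all $0<\tau\le\tau_0$. Hence $\Phi(P^\sigma)$ is interior for small $\sigma>0$. This contradicts $P^\sigma\in\mathcal S'$. ∎

### C. Necessity

Let $P$ lie in the relative interior of a facet of $\mathcal S$. Choose a nonconstant $\nu$ such that $\Phi(P)$ maximizes $\nu^T\phi$ over $\mathcal J_0$. Along a direction $p$ that keeps idle pipes idle, the derivative of $\nu^T\Phi$ is

$$\sum_{e\text{ not idle}}w_e(\mathbf C\nu)_e(\mathbf Cp)_e. \tag{16}$$

It vanishes on directions tangent to the facet. Recall that the differences $\mathbf Cp$ can be chosen block by block.

*Step 1: facets with an idle pipe.* Let the facet be $\mathcal S_e$, with $e=(u,v)$ in the block $B$. By (16), $\nu$ is constant on every other block, and is harmonic in $B$ away from $u$ and $v$. Hence $\nu_u\ne\nu_v$.

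Raising $P_u$ by a small $\epsilon$ is feasible and changes $\nu^T\Phi$ by $g_e(\nu_u-\nu_v)\sqrt\epsilon+O(\epsilon)$. So $\nu_u<\nu_v$. On $B$, the vector $\nu$ is thus a constant plus a negative multiple of $h^{u,v}$. Lemma 5 gives

$$h^{u,v}_i\le h^{u,v}_j\qquad\text{for every covering pipe }(i,j)\ne e\text{ of }B. \tag{17}$$

This holds at every profile of $B$ in which only $e$ is idle. Indeed, such a profile can be extended strictly to the other blocks and scaled into the relative interior of $\mathcal S_e$.

*Step 2: main lines.* By (17) and the maximum principle, no other covering pipe of $B$ starts at $u$ or ends at $v$. The covering pipes of $B$ thus form a connected spanning subgraph with all in-degrees and out-degrees at most one. Since there is no directed cycle, they form a main line.

*Step 3: Condition 2.* Let the facet be given by (7), so that $P$ is strict. The functional (16) is a multiple of $\sum c_B(p_{x_B}-p_{y_B})$. The multiplier is nonzero because $\nu$ is nonconstant, and positive by maximality.

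On each block of (7), $\nu$ is therefore a constant plus a positive multiple of $h^{x_B,y_B}$. By Lemma 5, this function is nonincreasing along the main line. The maximum principle forces $x_B=1$ and $y_B=m$. Lemma 2 now gives Condition 2. We have also shown that (10) holds at $P$ for these blocks.

*Step 4: property (10).* Fix a strict profile of $B$, and extend it by very small positive drops on the other blocks. The largest left-hand side among the facet inequalities (7) stays bounded away from zero, because $\mathcal S$ is bounded. So it is attained only by inequalities that involve $B$.

After an arbitrarily small perturbation, only one facet attains it. Scaling then puts the profile in the relative interior of that facet. Step 3 and continuity give (10).

*Step 5: property (11).* Inequality (17) gives all of (11) except $h_1\ge h_m$. At strict profiles, this last inequality follows from (10) and (9). It persists as $(k,k+1)$ becomes idle. Condition 1 follows, which completes the proof of Theorem 1. ∎

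## APPENDIX B
## PROOF OF THE BLOCK TESTS

*Proof of Theorem 2, part 1:* At a strict profile, and for $a<b<c<d$,

$$(P_a-P_c)(P_b-P_d)=(P_a-P_b)(P_c-P_d)+(P_a-P_d)(P_b-P_c).$$

So the weights $w$ inherit (12) from $g$. These inequalities depend only on the cyclic order of the nodes. They are the sign conditions on circular minors of order two in [8].

Eliminating a harmonic node $x$ replaces $w_{ab}$ by $w_{ab}+y_ay_b$, where $y_a=w_{ax}/(\sum_jw_{jx})^{1/2}$. We show that this preserves (12). Let $x,a,b,c,d$ be in cyclic order, and set

$$U=w_{ac}y_by_d,\quad V=w_{bd}y_ay_c,\quad W=w_{bc}y_ay_d,\quad Z=w_{ad}y_by_c.$$

After expanding the products, it suffices to prove

$$U+V\le w_{ab}y_cy_d+w_{cd}y_ay_b\qquad\text{and}\qquad U+V\le W+Z.$$

The inequalities for the quadruples $(x,a,b,c)$ and $(x,b,c,d)$ give the first bound term by term. They also give $U,V\le W$. The inequality for $(a,b,c,d)$ gives $UV\le WZ$. If $W=0$, then $U=V=0$. Otherwise $(W-U)(W-V)\ge0$ yields $U+V\le W+UV/W\le W+Z$.

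Take $h=h^{k,k+1}$ and $l\ne k$, reading $m+1$ as $1$. If the pairs $\{k,k+1\}$ and $\{l,l+1\}$ meet, then $h_l\le h_{l+1}$ by the maximum principle. Otherwise eliminate all other nodes. Solving the two remaining equations gives, in the reduced weights,

$$\operatorname{sign}(h_{l+1}-h_l)=\operatorname{sign}\big(w_{k,l+1}\,w_{k+1,l}-w_{k,l}\,w_{k+1,l+1}\big). \tag{18}$$

This is nonnegative. So the chain in (11) holds at all strict profiles. Continuity gives (11) itself, and (9) gives (10).

For $m\le3$, condition (12) is empty. For a regular block with $m=4$, apply (11) and (18) with $k=1$ and with $k=2$. Since $P_k=P_{k+1}$, the pressure factors cancel, leaving the two inequalities of (12).

*Part 2:* Take pipes $(a,c)$ and $(b,d)$ with $a<b<c<d$ and no pipe $(a,d)$, such that $d-a$ is minimal. We may assume that $b$ is the first neighbor of $d$ among $a,\dots,d-1$.

No pipe $(x,y)$ has $a<x<b<y\le d$. Otherwise $(x,d)$ would be a pipe, directly or by minimality, contrary to the choice of $b$.

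Make $(a,a+1)$ idle, and give unit drops to the other main-line pipes between $a$ and $d$. Let all remaining main-line drops tend to infinity. Along a subsequence, $h^{a,a+1}$ converges to the solution $h$ of (8) on the subnetwork induced by $a,\dots,d$. By (11), $h_{a+1}\le\dots\le h_d$.

In this subnetwork, the neighbors of $d$ lie among $b,\dots,d-1$ and include $b$. Harmonicity at $d$ forces $h_b=\dots=h_d$. This value is below $h_a=1$, because the main line connects $d$ to $a+1$ without passing $a$. The neighbors of $c$ are $a$ and nodes among $b,\dots,d$. So $h$ is not harmonic at $c$, a contradiction.

*Part 3:* Fix a strict profile. Say that a pipe $(a,b)$ *spans* $k$ if $a\le k<b$. Let $M_{kl}$ be the total weight of the pipes that span both $k$ and $l$. The matrix $M$ is positive definite.

In the variables $\eta_k=h_k-h_{k+1}$, the current from $\{1,\dots,k\}$ to its complement is $(M\eta)_k$. Up to positive factors, $h^{1,m}$ thus corresponds to $M^{-1}\mathbf 1$, and $h^{k,k+1}$ to $M^{-1}\mathbf e_k$. By (9) and continuity, it suffices to show that $M^{-1}\mathbf 1\ge0$ and that $M^{-1}$ is nonpositive off the diagonal.

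We use an observation of Kaykobad [12]. Let $N$ be nonsingular and entrywise nonnegative with positive diagonal, and let $s\ge0$. Then

$$\sum_{j\ne l}N_{lj}s_j/N_{jj}\le s_l\ \text{ for all }l\quad\Longrightarrow\quad N^{-1}s\ge0. \tag{19}$$

Indeed, the Jacobi iteration maps the box $0\le x_j\le s_j/N_{jj}$ into itself, so it has a fixed point there.

Let $\gamma=mq^2g_+^2/g_-$ and $\delta_j=P_j-P_{j+1}$, so that $M_{jj}\ge\gamma/(2\sqrt{\delta_j})$. For $l\ne j$, only chords contribute to $M_{lj}$, and their drops are at least $\delta_j$. Hence $\sum_{j\ne l}M_{lj}/M_{jj}\le mqg_+/\gamma\le1$. By (19), $M^{-1}\mathbf 1\ge0$.

Now let $j,k,l$ be distinct. Let a chord $e$ span $l$ and $j$, and a chord $e'$ span $j$ and $k$. They are nested or cross, so the union of their intervals is the interval of a chord $e''$. This chord spans $k$ and $l$, and $d_ed_{e'}\ge d_{e''}\delta_j$. Therefore

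$$\frac{w_ew_{e'}}{M_{jj}}\le\frac{g_+^2}{2\gamma\sqrt{d_{e''}}}\le\frac{g_+^2}{\gamma g_-}M_{lk}.$$

Summing over at most $mq^2$ triples $(j,e,e')$ gives $\sum_{j\ne k,l}M_{lj}M_{jk}/M_{jj}\le M_{lk}$.

Let $N$ be $M$ without row and column $k$, and let $s=(M_{lk})_{l\ne k}$. Then (19) gives $N^{-1}s\ge0$. The off-diagonal part of column $k$ of $M^{-1}$ is $-(M^{-1})_{kk}N^{-1}s\le0$. ∎

## APPENDIX C
## PROOF FOR REVERSIBLE PIPES

*Proof of Theorem 3:* Let $F(\phi)=\max P-\min P$, where $\Phi(P)=\phi$. The injection region is $\{F\le\Delta\}$, where $\Delta=\overline P-\underline P$.

*Sufficiency.* On a star, with $i$ running over the leaves,

$$F=\max_i\big(\max\{\phi_i,0\}/g_i\big)^2+\max_i\big(\max\{-\phi_i,0\}/g_i\big)^2,$$

which is convex.

On a complete graph with $g_{ij}=\alpha_i\alpha_j$, every ordering of the nodes satisfies (12). By Theorem 2 and Lemma 4, the balanced injections are covered by $n!$ convex cones, and $F$ is convex on each.

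The injections with two or more idle pipes form a semialgebraic set of codimension at least two. So a dense set of segments avoids it. Along such a segment the pressure differences are continuously differentiable. To see this, apply the implicit function theorem to the cycle equations for the flows. Their Jacobian is the form $\sum 2|\psi_e|\xi_e^2/\lambda_e$ on circulations $\xi$, which is positive definite when at most one pipe is idle.

On the segment, $F$ is thus a maximum of continuously differentiable functions, and its left derivative never exceeds its right derivative. It is also convex on each of finitely many intervals that cover the segment. Hence it is convex on the whole segment. By continuity, $F$ is convex everywhere.

*Necessity.* Let the region be convex, and let $a,i,j,b$ be a path of three pipes with middle pipe $f$. Take pressures with $P_a=\overline P$, $P_b=\underline P$ and $P_i=P_j$, with no other ties and all other values strictly inside the range. Let $\nu$ be a nonconstant supporting vector at $\Phi(P)$.

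Changing $P_i$ by $\pm\epsilon$ changes $\nu^T\Phi$ by $\pm g_f(\nu_i-\nu_j)\sqrt\epsilon+O(\epsilon)$. So $\nu_i=\nu_j$. Then $\nu^T\Phi$ is smooth near $P$, and stationarity makes $\nu$ harmonic away from $a$ and $b$. Here the weights are $g_e/(2\sqrt{|d_e|})$, and we may give $f$ weight one. Thus the linearized current from $a$ to $b$ vanishes on $f$.

By Kirchhoff's theorem [13, Ch. II], this current is proportional to $\sum_T\pm\prod_{e\in T}w_e$. The sum runs over spanning trees whose $a$–$b$ path uses $f$, and the sign records the direction of use. By homogeneity and shift invariance, the sum vanishes on an open subset of the hyperplane $P_i=P_j$.

Contract $f$, merge parallel pipes, and group the terms by the resulting spanning tree $T'$. Each group is a constant times $\prod_{e\in T'}|d_e|^{-1/2}$. The linear forms $d_e$ of the contracted graph are pairwise nonproportional, and square roots of distinct squarefree products of such forms are linearly independent over the rational functions. So every one of these constants is zero.

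Choose $T'$ to contain the two edges that join the merged node to $a$ and $b$. Its constant is a positive multiple of $g_{ai}g_{jb}-g_{aj}g_{ib}$. Hence

$$g_{ai}\,g_{jb}=g_{aj}\,g_{ib}>0.$$

Applying this to the path $i,a,j,b$ shows that $g_{ij}g_{ab}$ has the same value. So every path of three pipes spans a complete graph on four nodes, with equal products over its three perfect matchings.

A connected graph with $n\ge4$ that is not a star contains such a path. A node adjacent to a clique of size at least four is then adjacent to the whole clique, so the graph is complete. For $n\le3$, a connected graph is always a star or a triangle. Finally, on the complete graph, $\alpha_i=(g_{ij}g_{ik}/g_{jk})^{1/2}$ does not depend on the choice of $j$ and $k$, and $g_{ij}=\alpha_i\alpha_j$. ∎
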